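# No finite monadic axioms for graphs with feedback, and no finite second-order axioms for conditional independence

Claude

*Autonomous unpublished manuscript*

It is shown that the independence models of MC graphs cannot be characterized by finitely many axioms which quantify, in any manner, over sets of the variables at hand. This remains so if the axioms may use either arbitrary arithmetic on the sizes of sets, or one linear order of the variables chosen to suit the model. The same holds for non-recursive path diagrams, and for the models obtained from directed cyclic graphs by marginalizing and conditioning. The version with arithmetic also holds for Gaussian conditional independence. For conditional independence in general, even quantification over graphs and other relations on the variables does not suffice: every second-order sentence true of all strictly positive binary distributions is true of a model which no distribution induces. Axioms that introduce additional random variables are not considered.

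*Keywords*: axiomatization; conditional independence; faithfulness; Gaussian distribution; graphical Markov model; MC graph; monadic second-order logic; non-recursive causal model; separation

## 1. Introduction

Graphical modelling rests on the fact that separation in graphs and conditional independence obey many of the same formal laws (Dawid 1979; Pearl 1988). A basic question is whether, on either side, the list of laws can be completed. For undirected graphs it can: Pearl and Paz (1987) gave five axioms which a ternary relation satisfies precisely when it is the separation relation of such a graph. This tells us, in terms of independence alone, what is being assumed when a distribution is taken to be faithful to an undirected graph. Sadeghi (2017) studies the corresponding question for acyclic mixed graphs, by means of conditions which refer to a preorder of the variables.

Linear systems with feedback require graphs with directed cycles (Spirtes 1995; Koster 1996). Koster (2002) placed these in the class of MC graphs, and proved that this class is closed under marginalizing and conditioning. He showed that its separation relations satisfy symmetry, composition, decomposition, contraction, weak union and intersection. He also noted that not every MC graph arises from a directed graph by marginalizing and conditioning. It is natural to ask which further properties single out the models of MC graphs, and which single out those generated by a directed graph.

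The classical negative results in this area concern *rules*, which state that certain independences imply another one, or one of several others. There is no finite complete set of rules for discrete distributions (Studený 1992) or for regular Gaussian distributions (Sullivant 2009); see Matúš (1997) for a treatment by forbidden minors. Nor do rules characterize the models of directed acyclic graphs (DAGs), since that class is not closed under marginalization (Studený 2005; Li 2008). Rules form a narrow language, however. They cannot assert that a separating set or a suitable order exists, and the DAG models are in fact described by one sentence as soon as an order may be mentioned (Example 2.4). So these results leave room for finite characterizations of a more liberal kind. For representable matroids such characterizations were excluded, in monadic second-order logic, by Mayhew *et al*. (2018), and we adopt their way of posing the question.

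We prove three theorems. In the first two, an axiom may contain any number of quantifiers over sets of variables.

1. Suppose finitely many axioms, which may refer to one suitably chosen linear order, hold for all directed graphs, cycles being allowed. Then they hold for some distribution which is faithful to no MC graph (Theorem 3.2).

2. Suppose finitely many axioms, which may use arbitrary arithmetic on the sizes of sets, hold for all path diagrams with feedback and correlated errors. Then, for some $\varepsilon>0$ and all large $n$, they hold for at least $2^{2^{n^\varepsilon}}$ probabilistic independence models on $n$ variables (Theorem 3.5). Only $2^{O(n^3)}$ models come from MC graphs or Gaussian distributions.

3. Suppose finitely many axioms, which may use arithmetic and may also quantify over graphs, orders and other relations on the variables, hold for all strictly positive binary distributions. Then they hold for a model which is induced by no probability distribution (Theorem 4.4).

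Section 2 fixes the terminology and states the known results that are used. Section 3 treats graphs. The main observation there is that a feedback loop can conceal from the independence model the way in which its vertices are connected to the rest of the graph. Section 4 treats distributions. In Section 5 we compare the results with recent work and describe their limits.

## 2. MC graphs, independence models and axioms

We follow Koster (2002). An *MC graph* $G$ has a finite vertex set $V$. Distinct vertices $i$ and $j$ may be joined by any subset of the *arrows* $i\to j$ and $i\leftarrow j$, the *arc* $i\leftrightarrow j$ and the *line* $i-j$. Self loops $i-i$ are allowed as well. The graph is *directional* if it has only arrows and arcs; these are the path diagrams of linear systems. It is *directed* if it has only arrows. Directed cycles are permitted in both cases. The set $\mathrm{an}(a)$ consists of $a$ and all its ancestors.

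A *path* may repeat points and edges. An occurrence of an intermediate point is a *collider* if both neighbouring edges have a head there, and a *non-collider* otherwise. A path without non-colliders is a *pure collision path*. A path is *open* given $c$ if its colliders are in $c$ and its non-colliders are outside $c$. For pairwise disjoint $a,b,c\subseteq V$, the sets $a$ and $b$ are *separated* by $c$ if no path between them is open given $c$.

An *independence model* over $V$ is a set of triples $(a,b,c)$ of pairwise disjoint subsets which includes the *trivial* triples, those with $a$ or $b$ empty. We write $\mathcal I(G)$ for the model of separation in $G$. If $P$ is the distribution of $(X_i:i\in V)$, with values in arbitrary measurable spaces, then $\mathcal I(P)$ consists of the triples for which $X_a\perp\!\!\!\perp X_b\mid X_c$. Such models are called *probabilistic*. They are called *Gaussian* if the $X_i$ are real and jointly normal, and *regular Gaussian* if the covariance matrix is also non-singular. We say that $P$ is *faithful* to $G$ if $\mathcal I(P)=\mathcal I(G)$.

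**Facts 2.1.**

(i) *If $m$ and $c$ are disjoint sets of vertices of an MC graph $G$, there is an MC graph $G^{m\cdot c}$ on the remaining vertices in which $a$ and $b$ are separated by $d$ exactly when they are separated by $c\cup d$ in $G$.*

(ii) *Every directional graph has a faithful regular Gaussian distribution.*

(iii) *Over a set of $n$ points there are at most $2^{2n^2}$ models of MC graphs, and at most $2^{O(n^3)}$ Gaussian models.*

Part (i) is Theorem 3.13 of Koster (2002).

For (ii), every Gaussian linear system satisfies the separations of its path diagram, and every other independence fails for some parameter values (Spirtes *et al*. 1998; see also Koster 1999). Partial covariances are rational functions of the parameters, so generic values give a faithful distribution.

The first bound in (iii) counts graphs. For the second (cf. Boege and Kahle 2020), note that a triple holds for covariance matrix $\Sigma$ exactly when $\Sigma_{a\cup c,b\cup c}$ and $\Sigma_{c,c}$ have equal rank. So the model is determined by which of the at most $4^n$ minors vanish. By Rónyai *et al*. (2001), $M$ polynomials of degree at most $n$ in $N$ unknowns have at most $\binom{Mn+N}{N}$ patterns of zeros. Here $N\le n^2$.

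The following observation is standard.

**Fact 2.2.** *Let $i,j\notin c$ be distinct vertices of a directional graph. If some path from $i$ to $j$ has its non-colliders outside $c$ and its colliders in $\mathrm{an}(c\cup\{i,j\})$, then $i$ and $j$ are not separated by $c$.*

**Proof.** If there are colliders in $\mathrm{an}(i)\setminus\mathrm{an}(c)$, let $k$ be the last one. Replace the part of the path before it by a directed path from $k$ to $i$, traversed backwards (or by nothing if $k=i$). This directed path avoids $c$. Treat the first remaining collider in $\mathrm{an}(j)\setminus\mathrm{an}(c)$ symmetrically. All colliders are now in $\mathrm{an}(c)$. At each one outside $c$, insert a shortest directed path to $c$ followed by its reverse. The resulting path is open. □

We now say what counts as an axiom.

**Definition 2.3.** *A* monadic sentence *is built from variables ranging over subsets of $V$ and the atomic formulas '$a\subseteq b$' and '$(a,b,c)$ belongs to the model', using the Boolean connectives and the quantifiers $\forall$ and $\exists$. It has no free variables. We consider three extensions.*

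(i) *A* monadic sentence with arithmetic *may also contain atomic formulas '$(|a_1|,\dots,|a_r|)\in\rho$', for arbitrary sets $\rho\subseteq\mathbb N^r$, computable or not.*

(ii) *An* ordered monadic sentence *has the form 'there is a linear order $<$ of $V$ such that $\psi$'. Here $\psi$ is a monadic sentence which may also contain atomic formulas '$a$ and $b$ are singletons and $a<b$'.*

(iii) *A* second-order sentence *may use everything in* (i), *and may also quantify over points of $V$ and over relations on $V$ of any fixed arities, with atomic formulas for equality and membership.*

*A sentence* defines *the class of independence models of which it is true.*

A finite list of axioms amounts to one sentence, their conjunction. In case (ii) it is understood that all axioms in the list refer to the same order.

**Example 2.4.** Unions, complements and singletons can be expressed by inclusion. Hence all rules are monadic sentences, including the properties in Proposition 2.10 of Koster (2002) and the axioms of Pearl and Paz. So is the exclusion of finitely many minors.

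If the edges of a graph are given by formulas, separation in that graph can be expressed by quantifying over sets. Indeed, the points which open paths from $a$ enter by a head, and those which they enter by a tail, form the least pair of sets closed under the evident one-step conditions.

It follows that an ordered monadic sentence defines the models of DAGs. Given the order, draw $i\to j$ if $i<j$ and $i$ is not independent of $j$ given the other predecessors of $j$, and assert that the model is that of the resulting graph. Similarly, a second-order sentence defines the models of MC graphs, since it can quantify over the edges.

Finally, we need two theorems from outside statistics. The first is due to Büchi (1960). A set of words over a finite alphabet is recognized by a finite automaton if it can be defined by quantifying over sets of positions, using the order of the positions and the letters they carry.

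The second concerns *circuits*, built from constants, NOT gates, and AND and OR gates with any number of inputs. A random vector of bits is *$r$-wise independent* if any $r$ or fewer of its coordinates are independent and uniform.

**Fact 2.5** (Braverman 2010). *For each $\delta$ there is a positive integer $\kappa$ with the following property. Let $C$ be a circuit with $N$ inputs, depth at most $\delta$ and at most $M$ gates, where $M\ge\max(N,4)$. Let $U$ be uniform on $\{0,1\}^N$, and let $Y$ be $r$-wise independent with $r\ge(\log_2M)^\kappa$. Then*
$$|\Pr(C(Y)=1)-\Pr(C(U)=1)|\le 1/4 .$$

## 3. Graphs with feedback

Call a set of vertices a *feedback block* if any two of its members are joined by arrows in both directions. Each member of a block is then an ancestor of all the others.

### 3.1. Axioms with an order

Let $V$ be partitioned into non-empty sets $A$, $B$ and $R$. Define $\mathcal I(A,B,R)$ as the set of triples $(a,b,c)$ such that every pair $i\in a$, $j\in b$ satisfies one of the following conditions:

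- $i,j\in A\cup B$ and $c\cap R=\emptyset$;
- $i,j\in A$ and $B\cup R\subseteq c$;
- $i,j\in B$ and $A\cup R\subseteq c$.

**Proposition 3.1.** *The model $\mathcal I(A,B,R)$ is always probabilistic. Moreover, the following statements are equivalent:*

(i) $|R|\ge|A||B|$.

(ii) *$\mathcal I(A,B,R)$ is the model of a directed graph.*

(iii) *$\mathcal I(A,B,R)$ is the model of an MC graph.*

**Proof.** Assume (i). Make $R$ a feedback block. Choose distinct vertices $r_{ij}\in R$ for $(i,j)\in A\times B$, and draw $i\to r_{ij}\leftarrow j$.

Two points of $R$ are adjacent. If $i\in A\cup B$ and $k\in R$, then either $i\to k$, or there is a path $i\to r\leftarrow k$ with $r\in R\subseteq\mathrm{an}(k)$. By Fact 2.2, no point of $R$ can be separated from any other point.

Now let $i,j\in A\cup B$ be distinct points outside $c$. There are three cases.

First, suppose $c\cap R=\emptyset$. A path from $i$ enters $R$ by a head. If it is open, it must continue along arrows inside $R$, so it never reaches $j$.

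Second, suppose $c$ meets $R$ but omits some $k\in R$. Take children $r$ of $i$ and $r'$ of $j$, and consider $i\to r\leftarrow k\to r'\leftarrow j$, leaving out any arrow whose ends coincide. By Fact 2.2, $i$ and $j$ are not separated.

Third, suppose $R\subseteq c$. An open path cannot use an arrow inside $R$, because its tail would be a non-collider in $c$. So an open path exists exactly when $i$ and $j$ are connected outside $c$ in the complete bipartite graph on $A$ and $B$. These three cases give (ii).

Clearly (ii) implies (iii). Assume (iii), and let $G$ be the graph. Distinct points $i,j$ fail to be separated by $V\setminus\{i,j\}$ exactly when a pure collision path joins them, since a shortest path of either kind has neither $i$ nor $j$ as an intermediate point. Thus such a path joins each $i\in A$ to each $j\in B$, but none joins two distinct points of $A$, or two distinct points of $B$.

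Choose one such path for each $(i,j)\in A\times B$. Distinct points of $A\cup B$ are separated by $\emptyset$, and hence are not adjacent. So the path has a first intermediate point $r(i,j)$, which lies in $R$. Suppose $r(i,j)=r(i',j')=r$. Each of $i,j,i',j'$ is joined to $r$ by a pure collision path with a head at $r$. Concatenating these paths shows that $i=i'$ and $j=j'$. This proves (i).

Finally, let $R$ have any size, and take a larger set $R'$ satisfying (i). By Fact 2.1(ii), $\mathcal I(A,B,R')$ is Gaussian. Divide the variables of $R'$ into $|R|$ non-empty groups, and regard each group as one random vector. The resulting model is $\mathcal I(A,B,R)$. □

**Theorem 3.2.** *Suppose an ordered monadic sentence is true of the models of all directed graphs. Then it is true of a probabilistic model which is not the model of any MC graph. Hence no class lying between the models of directed graphs and those of MC graphs is defined by an ordered monadic sentence.*

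**Proof.** Let the sentence be 'there is a linear order such that $\psi$'. A word in which each of the letters $\mathsf A,\mathsf B,\mathsf R$ occurs determines a model $\mathcal I(A,B,R)$ on its ordered set of positions. Membership of a triple in this model is a monadic property of the word. By Büchi's theorem, the words whose ordered models satisfy $\psi$ are recognized by a deterministic automaton, with $p$ states, say.

By Proposition 3.1, some accepted word has $|A|=|B|=p+1$ and $|R|=(p+1)^2$. The automaton is in the same state just before two of the occurrences of $\mathsf A$. So the word has a factor which contains $\mathsf A$ and returns the automaton to the state in which the factor began. Likewise it has such a factor containing $\mathsf B$.

Insert $t$ further copies of each factor at the position where it begins. The new word is accepted, and has
$$|A|\ge t,\qquad |B|\ge t,\qquad 1\le |R|\le(2t+1)(p+1)^2 .$$
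For large $t$ we have $|R|<|A||B|$, and Proposition 3.1 completes the proof. □

Together with Example 2.4, this shows that admitting directed cycles destroys a kind of characterization which DAGs possess.

### 3.2. Axioms with arithmetic

The obstruction in Proposition 3.1 is a numerical inequality. One might therefore hope to characterize MC graphs by axioms which are able to count. To exclude this, we hide a whole switching network inside the feedback blocks. The construction is a large-scale relative of Example 2.8 of Koster (2002), where the family of sets separating two fixed vertices is prescribed in a graph on four vertices.

Let $H$ be a finite set of labels. A *network* is a finite undirected multigraph with two distinct terminal nodes, each of whose *links* carries a label in $H$. It *computes* the function $g$ on subsets of $H$ for which $g(K)=1$ if the links with labels in $K$ connect the terminals, and $g(K)=0$ otherwise.

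Let $V$ consist of the points $1$ and $2$ and disjoint non-empty sets $R_h$, $h\in H$. Put $R_K:=\bigcup_{h\in K}R_h$. Define $\mathcal I_g$ as the model whose only non-trivial triples are
$$(\{1\},\{2\},R_K)\quad\text{and}\quad(\{2\},\{1\},R_K),\qquad\text{where } g(K)=0 .$$

**Proposition 3.3.** *Suppose $g$ is computed by a network with $\ell$ links. Then $\mathcal I_g$ is probabilistic. If $|R_h|\ge\ell+3$ for all $h$, then $\mathcal I_g$ is the model of a directional graph.*

**Proof.** The first assertion follows from the second by enlarging the sets $R_h$ and grouping variables, as in Proposition 3.1. So assume $|R_h|\ge\ell+3$.

Make each $R_h$ a feedback block, and choose three distinct vertices $p_h,q_h,z_h$ in it. Draw $1\to p_h$ and $2\to q_h$, and draw $z_h\leftrightarrow z_{h'}$ whenever $h\ne h'$. To each link $e$, with label $h$ say, assign a further vertex $v_e\in R_h$ of its own. Draw $v_e\leftrightarrow v_{e'}$ whenever the distinct links $e$ and $e'$ share a node. Draw $1\to v_e$ if $e$ meets the first terminal, and $2\to v_e$ if it meets the second.

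Two points of the same block are adjacent. For $i\in R_h$ and $j\in R_{h'}$, $h\neq h'$, consider the paths
$$i\to z_h\leftrightarrow z_{h'}\leftarrow j,\qquad 1\to p_h\leftarrow i,\qquad 2\to q_h\leftarrow i,$$
again leaving out arrows whose ends coincide. Their colliders are ancestors of their end-points. By Fact 2.2, no pair other than $\{1,2\}$ can be separated.

If $c$ meets $R_h$ but omits some $k\in R_h$, then Fact 2.2 applies to $1\to p_h\leftarrow k\to q_h\leftarrow2$. So a set which separates $1$ and $2$ has the form $R_K$.

Consider a shortest path from $1$ to $2$ which is open given $R_K$. Its intermediate points lie in the blocks. Every edge joining a block to a point outside it has a head in the block. If the path entered a block $R_h$ with $h\notin K$, it would have to follow arrows inside that block for ever. Hence all intermediate points are in $R_K$, and so they are colliders joined by arcs.

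The first intermediate point is a child of $1$. It is not one of the $p_h$, which carry no arcs and are not children of $2$. Therefore the path has the form
$$1\to v_{e_1}\leftrightarrow\dots\leftrightarrow v_{e_s}\leftarrow2,$$
where the links $e_1,\dots,e_s$ have labels in $K$ and connect the terminals. Conversely, any route between the terminals with labels in $K$ gives an open path of this form. Thus $R_K$ separates $1$ and $2$ exactly when $g(K)=0$. □

Next we encode arbitrary Boolean functions. Take $H:=\{1,\dots,t\}\times\{0,1\}$. For $x\in\{0,1\}^t$ let $K_x:=\{(i,x_i):1\le i\le t\}$. Given $f:\{0,1\}^t\to\{0,1\}$, define
$$g_f(K):=\begin{cases}1&\text{if $K$ contains both $(i,0)$ and $(i,1)$ for some $i$,}\\ f(x)&\text{if }K=K_x,\\ 0&\text{otherwise.}\end{cases}$$
This function is monotone and vanishes at $\emptyset$. So it is computed by a network, namely one with a separate route between the terminals for each $K$ such that $g_f(K)=1$. For some $f$ that look random, a much smaller network suffices. The functions in the next proof are those of Nisan and Wigderson (1994).

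**Lemma 3.4.** *Let $r,t\ge1$, and let $q\ge\max(rt,2)$ be a power of two. There is a random function $f:\{0,1\}^t\to\{0,1\}$ whose table of values is $r$-wise independent, and for which $g_f$ is always computed by a network with at most $4q^2t+4t$ links.*

**Proof.** Let $\mathbb F$ be the field with $q$ elements, and let $y(\alpha,\beta)$, $\alpha,\beta\in\mathbb F$, be independent uniform bits. Put
$$Q_x(\alpha):=\sum_{i=1}^t x_i\alpha^{i-1},\qquad f(x):=\sum_{\alpha\in\mathbb F}y(\alpha,Q_x(\alpha))\pmod 2 .$$
Two different polynomials $Q_x$ agree at no more than $t-1$ points, and $(r-1)(t-1)<q$. Hence, among any $r$ or fewer of the sums $f(x)$, each contains a bit which occurs in none of the others. This gives $r$-wise independence.

Now fix $y$. We can evaluate $f(x)$ in $qt$ steps, by reading $x_1,\dots,x_t$ once for each $\alpha$. Only two things need be remembered: the current partial sum of $Q_x(\alpha)$, which is reset to $0$ after each pass, and the parity accumulated so far. This makes $2q$ states.

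Take a node for each state at each time $0,\dots,qt$. From each node at which $x_i$ is about to be read, draw links labelled $(i,0)$ and $(i,1)$ to the corresponding successors. The terminals are the initial node and the final node with partial sum $0$ and parity $1$. There are $4q^2t$ links.

Among the links with labels in $K_x$, each non-final node has exactly one leading forward. Both ends of such a link lead forward to the same final node. So these links connect the terminals exactly when $f(x)=1$.

Put this network in series with $t$ pairs of parallel links labelled $(i,0)$ and $(i,1)$. Then add $t$ routes of length two between the new terminals, the $i$th having labels $(i,0)$ and $(i,1)$. The result computes $g_f$. □

The use of random-looking functions to defeat a proposed criterion follows Razborov and Rudich (1997). What makes it work here is that the symmetry of $\mathcal I_g$ prevents a sentence from exploiting the large size of the blocks.

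**Theorem 3.5.** *Let $\varphi$ be a monadic sentence with arithmetic which is true of the models of all directional graphs. Then there is $\varepsilon>0$ such that, for all large $n$, $\varphi$ is true of at least $2^{2^{n^\varepsilon}}$ probabilistic models over $\{1,\dots,n\}$.*

**Proof.** Let $\delta$ exceed the length of $\varphi$, and take $\kappa$ from Fact 2.5. Put $t:=\lfloor n^{1/(4\kappa+5)}\rfloor$. Divide $\{3,\dots,n\}$ as evenly as possible into $2t$ blocks $R_h$. For large $n$, each block has at least $t^{4\kappa+4}/3$ points.

We first construct a circuit which takes the $2^t$ values of $f$ as inputs, and decides whether $\varphi$ is true of $\mathcal I_{g_f}$. Consider the permutations of $V$ which fix $1$ and $2$ and preserve each block. They preserve inclusions, cardinalities and every model $\mathcal I_{g_f}$. So the truth of a subformula, at a given assignment of sets to its free variables, depends only on $f$ and on the orbit of the assignment.

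An assignment of $j\le\delta$ sets cuts $V$ into $2^j$ cells. Its orbit is determined by the number of points of each cell in each of $\{1\}$, $\{2\}$ and the blocks. Thus there are at most $(n+1)^{2^\delta(2t+2)}$ orbits.

Take one gate for each subformula and each orbit. An atomic formula is a constant or the negation of an input $f(x)$. A connective is the corresponding gate. A quantifier is an AND or an OR over the orbits of the extensions of one representative assignment. The circuit has depth at most $\delta$. It has $2^{O(t\log n)}$ gates, which is at most $M:=2^{t^2}$ for large $n$.

Now apply Lemma 3.4 with $r:=t^{2\kappa}=(\log_2M)^\kappa$ and $rt\le q<2rt$. The networks have at most $16t^{4\kappa+3}+4t$ links. For large $n$ the blocks are therefore large enough for Proposition 3.3, and every outcome of the random function gives the model of a directional graph. So the circuit accepts the random function with probability one.

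By Fact 2.5, it accepts at least three quarters of all $2^{2^t}$ functions $f$. Different functions give different models, and all these models are probabilistic by Proposition 3.3. Any positive $\varepsilon<1/(4\kappa+5)$ will do. □

**Corollary 3.6.** *None of the following classes is defined by a monadic sentence with arithmetic, even if the sentence is only required to be correct on probabilistic models:*

(i) *the models of directional graphs;*

(ii) *the models obtained from directed graphs by marginalizing and conditioning;*

(iii) *the models of MC graphs;*

(iv) *the regular Gaussian models;*

(v) *the Gaussian models.*

*For the classes* (i)–(iii), *the same is true of ordered monadic sentences.*

**Proof.** An arc is produced by marginalizing over a common parent, so (i) is contained in (ii). By Fact 2.1(i), (ii) is contained in (iii), however many variables are removed. By Fact 2.1(ii), (i) is contained in (iv) and (v). Each class has at most $2^{O(n^3)}$ members over $n$ points, by Fact 2.1(iii). Now apply Theorem 3.5, and Theorem 3.2 for the last assertion. □

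## 4. Conditional independence

The models of MC graphs can at least be defined by quantifying over graphs. We now show that probabilistic models cannot be defined even in that way. The starting point is the cyclic rule of Studený (1992). We give a proof which needs no assumption on the distribution.

**Lemma 4.1.** *Let $s_0,\dots,s_L$ be subsets of $V\setminus\{1\}$, with $s_L=s_0$ and with consecutive sets disjoint. If a probabilistic model contains $(\{1\},s_{j+1},s_j)$ for all $j<L$, then it contains $(\{1\},s_j,s_{j+1})$ for all $j<L$.*

**Proof.** Let $h$ be a bounded function of $X_1$, and put $h_j:=E(h\mid X_{s_j})$. By hypothesis $E(h\mid X_{s_j\cup s_{j+1}})=h_j$. Hence $h_{j+1}=E(h_j\mid X_{s_{j+1}})$, and
$$Eh_j^2-Eh_{j+1}^2=E(h_j-h_{j+1})^2 .$$
The left-hand sides sum to zero, so $h_j=h_{j+1}$ almost surely. Thus $E(h\mid X_{s_j\cup s_{j+1}})=E(h\mid X_{s_{j+1}})$ for every such $h$. □

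We will apply the rule to cycles whose length is exponential in the number of variables. Let $k\ge8$ be a multiple of four. Let $V$ consist of the point $1$ and two disjoint copies $W_0$ and $W_1$ of $\{1,\dots,k\}\times\{1,\dots,32\}$. Thus $n:=|V|=64k+1$.

**Lemma 4.2.** *There is a family $\mathcal S$ of $k$-element sets, $2^{k/4}$ of them in each of $W_0$ and $W_1$, such that no set of at most $2k+1$ points contains three members of $\mathcal S$.*

**Proof.** In each copy, consider the $32^k$ sets having one point for each value of the first coordinate. Any one of them meets at most $2^k32^{3k/4}$ of them in $k/4$ or more points. So we can greedily choose $32^{k/4}2^{-k}=2^{k/4}$ sets whose pairwise intersections have fewer than $k/4$ points. Any three of the chosen sets have a union of more than $9k/4>2k+1$ points. □

A *scheme* $\Gamma$ is a set of ordered pairs $(s,s')$ of disjoint members of $\mathcal S$, which never contains a pair together with its reverse. We regard it as a directed graph on $\mathcal S$. It is *linear* if it is a disjoint union of directed chains, single points included.

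With each linear scheme we associate a distribution $P_\Gamma$ on $\{-1,1\}^V$. Choose parameters as follows:

- $u_s$ for the first member $s$ of each chain;
- $w_{ss'}$ for each $(s,s')\in\Gamma$;
- $\theta_d$ for each $d\subseteq V$ with $|d|\ge2k+2$.

Take them positive, small, and algebraically independent over the rationals. Extend $u$ along the chains by $u_{s'}:=u_sw_{ss'}$. Writing $\chi_d(x):=\prod_{i\in d}x_i$, put
$$P_\Gamma(x):=2^{-n}\Big(1+\sum_{s\in\mathcal S}u_s\,x_1\chi_s(x)+\sum_{(s,s')\in\Gamma}w_{ss'}\,\chi_{s\cup s'}(x)+\sum_{|d|\ge2k+2}\theta_d\,\chi_d(x)\Big).$$
For small enough parameters this is a strictly positive distribution. Up to normalization, its marginal on a set $d$ is found by retaining the terms which involve only coordinates in $d$.

Now let $\Gamma$ be any scheme. For $|d|\le2k+1$, let $\Gamma_d$ consist of the pairs of $\Gamma$ whose members both lie in $d$. By Lemma 4.2 there is at most one such pair, so $\Gamma_d$ is linear. Define the model $\mathcal I_\Gamma$ by declaring that a non-trivial triple, with union $d$, belongs to it if and only if $|d|\le2k+1$ and the triple belongs to $\mathcal I(P_{\Gamma_d})$.

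**Proposition 4.3.**

(i) *If $\Gamma$ is linear, then $\mathcal I_\Gamma=\mathcal I(P_\Gamma)$.*

(ii) *If $\Gamma$ contains a directed cycle, then $\mathcal I_\Gamma$ violates the rule of Lemma 4.1.*

**Proof.** (i) Take a non-trivial triple with union $d$.

First let $|d|\ge2k+2$, and suppose the triple holds under $P_\Gamma$. By weak union, some $i,j\in d$ are independent given $d\setminus\{i,j\}$. Set the coordinates in $d\setminus\{i,j\}$ equal to $1$. The four corresponding marginal probabilities are $2^{-|d|}(F_{x_ix_j}+\theta_dx_ix_j)$, where each $F$ is a polynomial, with integer coefficients, in the parameters other than $\theta_d$. Independence gives
$$F_{++}F_{--}-F_{+-}F_{-+}+\theta_d(F_{++}+F_{--}+F_{+-}+F_{-+})=0 .$$
The sum in parentheses is a positive multiple of a positive probability. Hence $\theta_d$ is a rational function of the other parameters, contrary to their algebraic independence. So the triple belongs to neither model.

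Next let $|d|\le2k+1$. If $\Gamma_d=\{(s,s')\}$, then the coefficients in the marginal on $d$ are $u_s$, $w_{ss'}$ and $u_sw_{ss'}$, or just $w_{ss'}$ when $1\notin d$. Here $u_s$ and $w_{ss'}$ are algebraically independent.

If $\Gamma_d$ is empty, the coefficients are at most two of the numbers $u_s$. These too are algebraically independent. They are non-constant monomials in the parameters, and when there are two, one involves a parameter which the other does not.

In both cases the marginals of $P_\Gamma$ and $P_{\Gamma_d}$ on $d$ are given by the same polynomial formula, each evaluated at algebraically independent arguments. The triple is equivalent to a system of polynomial equations with rational coefficients. Such a system holds at algebraically independent arguments exactly when it holds identically. So the triple holds under both distributions or under neither.

(ii) Let $(s,s')\in\Gamma$ and $d:=\{1\}\cup s\cup s'$. The marginal of $P_{\Gamma_d}$ on $d$ is proportional to
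$$(1+u_sx_1\chi_s)(1+w_{ss'}\chi_s\chi_{s'}).$$
The conditional mean of the binary variable $X_1$ given $X_{s\cup s'}$ is therefore $u_s\chi_s$. It is a function of $X_s$ and not of $X_{s'}$. So $\mathcal I_\Gamma$ contains $(\{1\},s',s)$ but not $(\{1\},s,s')$. Applying this around the cycle gives the result. □

It remains to show that no second-order sentence can detect the cycle. The passage from alternating quantifiers to circuits for parity goes back to Furst *et al*. (1984). The lower bound of Håstad (1986) would serve here, but Fact 2.5 already contains what we need.

**Theorem 4.4.** *Let $\varphi$ be a second-order sentence which is true of $\mathcal I(P)$ for every strictly positive distribution $P$ of binary variables. Then $\varphi$ is true of a model which violates the rule of Lemma 4.1, and which is therefore not probabilistic.*

**Proof.** Put $N:=2^{k/4}-1$, an odd number which is at least $3$. Name the members of $\mathcal S$ as $s_{j,e}$, with $0\le j\le N$ and $e\in\{0,1\}$, so that $s_{j,e}$ lies in $W_0$ for even $j$ and in $W_1$ for odd $j$. For $y\in\{0,1\}^N$, let the scheme $\Gamma(y)$ consist of the pair $(s_{N,1},s_{0,0})$ and the pairs
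$$(s_{j-1,e},\,s_{j,e+y_j}),\qquad 1\le j\le N,\ e\in\{0,1\},$$
with addition modulo two.

If $\sum y_j$ is even, then $\Gamma(y)$ is a single chain. It runs from $s_{0,1}$ to $s_{N,1}$, and then from $s_{0,0}$ to $s_{N,0}$. By Proposition 4.3(i), $\varphi$ is true of $\mathcal I_{\Gamma(y)}$. If $\sum y_j$ is odd, then $\Gamma(y)$ has a directed cycle through $s_{0,0}$ and $s_{N,1}$. By Proposition 4.3(ii), it suffices to show that $\varphi$ is true of $\mathcal I_{\Gamma(y)}$ for some $y$ with odd sum.

For $|d|\le2k+1$, the scheme $\Gamma(y)_d$ depends on at most one coordinate of $y$, by Lemma 4.2. So the membership of any fixed triple in $\mathcal I_{\Gamma(y)}$ is a constant, a coordinate of $y$, or the negation of a coordinate. At a fixed assignment, all other atomic formulas are constants.

A relation of arity $l$ has $2^{n^l}$ possible values. Taking one gate for each subformula and each assignment to its free variables, we obtain a circuit which decides from $y$ whether $\varphi$ is true of $\mathcal I_{\Gamma(y)}$. Its depth is bounded in terms of $\varphi$. It has at most $M:=2^{n^\gamma}$ gates, where $\gamma\ge1$ depends only on $\varphi$.

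Let $Y$ be uniform on the vectors with even sum. Then $Y$ is $(N-1)$-wise independent, and the circuit always accepts it. Since $N$ grows exponentially with $n$, we have $N-1\ge n^{\gamma\kappa}=(\log_2M)^\kappa$ for large $k$. By Fact 2.5, the circuit accepts at least three quarters of all vectors $y$. Some of these have odd sum. □

**Corollary 4.5.** *Let $\mathcal P$ be any class of distributions which includes the strictly positive distributions of binary variables. Then no second-order sentence defines $\{\mathcal I(P):P\in\mathcal P\}$.*

## 5. Concluding remarks

The proof of Corollary 3.6 for sentences with arithmetic uses only two properties of a class: it contains the models of directional graphs, and it is not too large. The conclusion therefore also holds for the mixed graphs of Lauritzen and Sadeghi (2018) and of Meek and Sadeghi (2026), when directed cycles are admitted. It holds for any other class with finitely many types of edge which includes the directional graphs with their usual separation criterion. For models generated by directed graphs, the size bound comes from Koster's closure theorem, since the number of hidden variables is not limited in advance.

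Li (2023) and Kühne and Yashfe (2022) proved that the implication problem for discrete conditional independence is undecidable. It follows that the class of all discrete models is not defined by any sentence whose truth can be decided. That argument does not apply to decidable classes, such as the Gaussian models, the binary models, or the models with a fixed bound on the number of states. Corollary 3.6 covers the first of these for monadic sentences, and Corollary 4.5 covers the other two for second-order sentences. Theorem 4.4 also applies to the structural independence models of Studený (2005), which include the binary models and obey the cyclic rule.

The results have definite limits. By Example 2.4, the theorems of Section 3 do not extend to second-order sentences. We have not decided whether the models of MC graphs can be defined by monadic axioms which use an order and arithmetic together. Nor have we treated Gaussian models with an order, or directed graphs without hidden variables with arithmetic. The constructions use feedback blocks of unbounded size, and the separation criterion appropriate to linear systems. Finally, all our sentences speak about the given variables only, so infinite axiom schemes and axioms which introduce further random variables are not excluded.
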